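\documentclass[12pt,a4paper]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\usepackage{parskip}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\conv}{conv}

\title[Accessibility in the optimal number of steps]{The accessibility of convex bodies\\ in the optimal number of steps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that every convex body $X$ in $\R^d$ admits a set of $O(d\,2^d)$ directions along which any two points of $X$ can be joined in at most $d$ steps, with all intermediate points interior to $X$. Collins, Kousha, Kulik, Szarek and \.Zyczkowski obtained $d+1$ steps and $(2d+1)^d+d$ directions for a single target point. The number $d$ of steps cannot be lowered for any body, and in the worst case the number of directions is optimal up to a factor $O(d)$. For points in the copy of $X$ shrunk by the factor $1-1/d$ about the center of its John ellipsoid, $\exp(O(d^{2/3}\log^2d))$ directions suffice.
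\end{abstract}

\maketitle

\section{Introduction}

This paper deals with walks in a convex body $X\subset\R^d$ that use only finitely many directions. Collins, Kousha, Kulik, Szarek and \.Zyczkowski \cite{CKKSZ} call $X$ accessible in $k$ steps with respect to $l$ vectors if one fixed interior point can be reached from all of $X$ by $k$ moves parallel to these vectors, each ending in the interior. Their motivation was the {\sl hit and run} algorithm, and their main theorem states that $k=d+1$ and $l\le(2d+1)^d+d$ are always possible. Our main result, Theorem \ref{main} in Section 4, gives
$$
k=d\qquad\text{and}\qquad l\le C\,d\,2^d
$$
with an absolute constant $C$. Moreover, one set of vectors serves all targets at once, including those on the boundary. No body is accessible in fewer than $d$ steps, and for $d\ge2$ some bodies need $3\cdot2^{d-2}$ vectors however many steps are allowed.

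The first move, from the boundary into the interior, is the subject of the X-ray problem \cite{BZ} and of Hadwiger's covering problem. There the classical bound $O(4^d\sqrt d\log d)$ (see \cite{RZ}) was improved in \cite{HSTV, CHMT}, and Gorodzha \cite{Gor} recently obtained $O(2^dd\log d)$. These results concern a single move, which may end close to the boundary. For accessibility in $d$ steps no move can be wasted, since all $d$ step lengths are needed to match the $d$ coordinates of the target.

In Section 2 we show that all moves but the first and the last can be made along a subexponential set of directions (Theorem \ref{reduction}). This reduces accessibility in $d$ steps to a covering problem, body by body, and together with \cite[Proposition 3]{Gor} it already gives $l=O(2^dd\log d)$. In Section 3 we refine Gorodzha's argument to remove the logarithm. Section 4 contains the main theorem and the lower bounds. In Section 5 we treat the bodies considered in \cite{CKKSZ}: stochastic matrices, bistochastic matrices and quantum states.

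\section{Accessibility of convex bodies in $d$ steps}

A convex body is a compact convex set with nonempty interior. We write $|\cdot|$ for the Euclidean norm, $B$ for its closed unit ball and $b_1,\dots,b_d$ for the standard basis. By $N(X,Y)$ we denote the least number of translates of $Y$ that cover $X$. The letter $C$ stands for absolute constants, which may change from line to line.

{\bf Definition}. Let $X\subset\R^d$ be a convex body and $\mathbf e$ a finite set of vectors. Points $x,y$ are {\bf joined in $k$ steps} along $\mathbf e$ if there is a sequence $x=x_0,x_1,\dots,x_j=y$ with $j\le k$ such that $x_1,\dots,x_{j-1}\in\inter X$ and every $x_i-x_{i-1}$ is a real multiple of a vector of $\mathbf e$. As in \cite{CKKSZ}, the body $X$ is {\bf $k$--accessible} with respect to $\mathbf e$ if some $x_*\in\inter X$ is so joined to every point of $X$. We call $X$ {\bf totally $k$--accessible} if any two of its points are so joined.

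A totally $k$--accessible body is thus $k$--accessible with any choice of $x_*\in\inter X$. Both notions are affinely invariant. Following \cite{CKKSZ}, we use John's theorem \cite{John}: if an affine map takes the ellipsoid of maximal volume in $X$ to $B$, then the image of $X$, still denoted by $X$, satisfies
\begin{equation}\label{john}
B\subset X\subset dB.
\end{equation}

Pairs of close points will be handled by the following observation.
\begin{itemize}
\item[($*$)] If $x\in X$ is joined in $k$ steps to a point $y^*\in\R^d$, possibly outside $X$, then it is joined in $k$ steps to every point of the segment $(x,y^*]$.
\end{itemize}
Indeed, a homothety with center $x$ and ratio in $(0,1]$ preserves directions and maps $\inter X$ into itself.

We first dispose of bounded dimensions.

\begin{lemma}\label{small}
For each $d\ge2$ there is a finite set of vectors with respect to which every convex body satisfying \eqref{john} is totally $d$--accessible.
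\end{lemma}

\begin{proof}
Consider the compact set of pairs $(x,y)$ with $|x|\le d$ and $1\le|y-x|\le2d$. Given such a pair, choose $x_1,\dots,x_{d-1}\in\inter B$ so that $x,x_1,\dots,x_{d-1},y$ are affinely independent. The consecutive differences form a basis. If $(x',y')$ is close to $(x,y)$, then the expansion of $y'-x'$ in this basis gives a path from $x'$ to $y'$ whose intermediate points are still in $\inter B$. By compactness, finitely many bases serve all these pairs. Pairs with $0<|y-x|<1$ are covered by ($*$).
\end{proof}

The next lemma represents all points of $X$ approximately by short sums from a small set. Its proof is that of Chang's covering lemma in additive combinatorics \cite{Chang}, with volume in place of cardinality.

\begin{lemma}\label{chang}
Assume \eqref{john}, let $k\ge1$ be an integer and set $M=\lfloor(4kd+1)^{d/k}\rfloor+1$. There is a set $F\subset X$ with $0\in F$ and $\#F\le kM+1$ such that for every $x\in X$ one can find $f_1,\dots,f_k,f_1',\dots,f_k'\in F$ with
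$$
\Big|x+\sum_{i=1}^kf_i-\sum_{i=1}^kf_i'\Big|\le\frac12 .
$$
\end{lemma}

\begin{proof}
Set $S_0=\frac14B$. For $i=1,\dots,k$ let $F_i\subset X$ be a largest set with at most $M$ elements for which the translates $f+S_{i-1}$, $f\in F_i$, are pairwise disjoint, and set $S_i=F_i+S_{i-1}$. Since $S_k\subset(kd+\frac14)B$, we have
$$
\prod_{i=1}^k\#F_i=\frac{\vol S_k}{\vol S_0}\le(4kd+1)^d<M^k .
$$
Hence $\#F_i<M$ for some $i$. By maximality, $x+S_{i-1}$ meets $F_i+S_{i-1}$ for every $x\in X$. As $S_{i-1}=F_1+\dots+F_{i-1}+\frac14B$, the set $F=\{0\}\cup F_1\cup\dots\cup F_k$ has the required property.
\end{proof}

Although $-F$ need not lie in $X$, the moves can be ordered so that no symmetry of $X$ is required.

\begin{lemma}\label{walk}
Let $X$, $k$ and $F$ be as in Lemma \ref{chang}, let $0<\eps<1$ and set $j=2k\lceil5k\log(10d/\eps)\rceil$. From any point of $(1-\eps)X$ one can reach $\frac1{10}B$ by $j$ moves of the form $tf$, with $f\in F$ and $|t|\le1$, without leaving $(1-\eps/2)X$.
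\end{lemma}

\begin{proof}
Let $p=\rho x$, where $x\in X$ and $0<\rho\le1-\eps$. Take $f_i,f_i'$ from Lemma \ref{chang}, so that $\xi=x+\sum f_i-\sum f_i'\in\frac12X$, and set $t=\rho(1-\rho)/(2k)$. Starting at $p$, add $tf_1,\dots,tf_k$ and then subtract $tf_1',\dots,tf_k'$. We arrive at
$$
p'=(\rho-t)x+t\xi\in\rho'X,\qquad\text{where }\rho'=\rho-t/2 .
$$
Each point visited is $p$ or $p'$ plus at most $k$ vectors of $tX$. It therefore lies in $(\rho+kt)X$, and $\rho+kt\le(1+\rho)/2\le1-\eps/2$. Moreover,
$$
\frac{\rho'}{1-\rho'}=\frac{\rho}{1-\rho}\Big(1-\frac1{4k+\rho}\Big)\le\frac{\rho}{1-\rho}\,e^{-1/(5k)} .
$$
Start with $\rho=1-\eps$ and perform this round $\lceil5k\log(10d/\eps)\rceil$ times. The last point lies in $\frac1{10d}X\subset\frac1{10}B$.
\end{proof}

Walking from both $x$ and $y$ towards the origin and closing the gap along the coordinate axes takes more than $d$ steps. We will perturb the two walks so that each of their moves saves one move in the gap. This leads to the principal result of the section.

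\begin{theorem}\label{reduction}
For every $\gamma\ge1$ there is a constant $C_\gamma$ with the following property. Let $d\ge2$ and $\eps=d^{-\gamma}$, and let $X\subset\R^d$ be a convex body whose John ellipsoid has center $c$.
\begin{enumerate}[(i)]
\item There is a set $G$ of at most $\exp(C_\gamma d^{2/3}\log^2d)$ vectors along which any two points of $c+(1-\eps)(X-c)$ are joined in $X$ in $d$ steps.
\item The body $X$ is totally $d$--accessible with respect to a set obtained by adding at most $4N(X,(1-\eps)X)$ vectors to $G$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume \eqref{john} and $c=0$. Take $F$ and $j$ from Lemmas \ref{chang} and \ref{walk} with $k=\lceil d^{1/3}\rceil$, and set
$$
m=2j+2,\qquad\delta=\frac{\eps}{100d^2}.
$$
Both $m$ and $\log\#F$ are $O_\gamma(d^{2/3}\log d)$. In view of Lemma \ref{small} we may assume that $d$ is so large that $m\le d-1$. Let $E$ be a smallest set with $X\subset E+(1-\eps)X$. Then $E\subset2dB$.

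{\sl The directions.} For $v\in\R^d$ let $\bar v$ be a nearest point of $\delta\Z^d$. Set
\begin{align*}
E'&=\{\bar e:e\in E\}+\{0,\delta b_1,\delta b_2,\delta b_3\},\\
F'&=\{\bar f:f\in F\}+\{0,\delta b_1,\dots,\delta b_d\}.
\end{align*}
Let $Q$ consist of the vectors of $B$ that have at most $m+1$ nonzero coordinates and belong to one of the sets
$$
2^\kappa b_i+\delta^2\Z^d,\qquad1\le i\le d,\quad\kappa\in\Z,\quad\delta^{2m+3}\le2^\kappa\le\delta^{-1}.
$$
There are $O(dm\log(1/\delta))$ pairs $(i,\kappa)$, and each contributes at most $\binom d{m+1}(3\delta^{-2})^{m+1}$ vectors. Thus
$$
G=F'\cup Q\cup\{b_1,\dots,b_d\}
$$
has the size stated in (i), while $\#E'\le4N(X,(1-\eps)X)$.

{\sl Two walks.} Fix distinct $x,y\in X$. From each of them move into $(1-\eps)X$ along a vector of $E$, and then apply Lemma \ref{walk}. Give odd numbers to the moves from $x$ and even numbers to those from $y$. We obtain $e_1,e_2\in E$, $e_3,\dots,e_m\in F$ and $t_1,\dots,t_m\in[-1,1]$ such that the points
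\begin{equation}\label{points}
p_r=x+\sum_{h\le r,\ h\text{ odd}}t_he_h\quad(r\text{ odd}),\qquad
p_r=y-\sum_{h\le r,\ h\text{ even}}t_he_h\quad(r\text{ even})
\end{equation}
lie in $(1-\eps/2)X$ for $1\le r\le m$, and $|p_{m-1}|,|p_m|\le\frac1{10}$. If $x,y\in(1-\eps)X$, we take $e_1=e_2=0\in F$ instead, and $E'$ will not be used.

Let $u$ be the positive multiple of $y-x$ of length $\max\{|y-x|,\delta\}$, and set $y^*=x+u$. Then $\delta\le|u|\le2d$ and $|y^*-y|\le\delta$. By ($*$) it is enough to join $x$ to $y^*$.

{\sl Perturbing the directions.} Choose $i_0$ with $|u_{i_0}|\ge\delta/\sqrt d\ge\delta^2$, and let $i_1<\dots<i_m$ be the $m$ smallest indices different from $i_0$. Note that $i_1,i_2\le3$. We choose successively
$$
v_h\in\{\bar e_h,\ \bar e_h+\delta b_{i_h}\}\subset E'\cup F',\qquad h=1,\dots,m.
$$
Let $\Delta_h$ be the minor of the matrix $(u,v_1,\dots,v_h)$ in the rows $i_0,\dots,i_h$. The two candidates for $v_h$ give values of $\Delta_h$ that differ by $\delta\Delta_{h-1}$. We take one for which $|\Delta_h|\ge\frac\delta2|\Delta_{h-1}|$. Then
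\begin{equation}\label{minor}
|\Delta_m|\ge\delta^2(\delta/2)^m,\qquad v_h\in\delta\Z^d,\qquad|v_h-e_h|\le d\delta,\qquad|v_h|\le3d.
\end{equation}

{\sl Perturbing the lengths.} Let $\pi$ be the orthogonal projection onto the coordinate subspace $\R^J$, where $J=\{i_0,\dots,i_m\}$. Consider the linear functional $\varphi(\xi)=\det(\pi\xi,\pi v_1,\dots,\pi v_m)$, the determinant being taken in $\R^J$. Choose $i\in J$ maximizing $|\varphi(b_i)|$ and set $\alpha=\varphi(u)/\varphi(b_i)$. Since $|\varphi(u)|=|\Delta_m|$, Hadamard's inequality, \eqref{minor} and the choice of $i$ give
$$
\delta^{2m+2}\le\delta^2\Big(\frac{\delta}{6d}\Big)^m\le|\alpha|\le\sum_{r\in J}|u_r|\le\delta^{-1}.
$$
Hence $\alpha=s2^\kappa$ with $1\le|s|<2$, $\kappa\in\Z$ and $\delta^{2m+3}\le2^\kappa\le\delta^{-1}$. The vectors $\pi v_h$ span the kernel of $\varphi$ in $\R^J$, so
$$
\pi u=\alpha b_i+\sum_{h=1}^m\beta_h\pi v_h
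$$
for some real $\beta_h$. Choose $t_h'\in\beta_h+s\delta\Z$ with $|t_h'-t_h|\le\delta$, and set $w=u-\sum_ht_h'v_h$. Because $v_h\in\delta\Z^d$, we get
\begin{equation}\label{gap}
\pi w=sq\qquad\text{for some }q\in(2^\kappa b_i+\delta^2\Z^d)\cap\R^J .
\end{equation}

{\sl The path.} Define $p_r'$ by \eqref{points} with $y^*,t_h',v_h$ in place of $y,t_h,e_h$. Then
$$
|p_r'-p_r|\le\delta+m(3d\delta+d\delta)\le5d^2\delta=\eps/20 .
$$
So all $p_r'$ lie in $\inter X$, and $|p_{m-1}'|,|p_m'|\le\frac15$. Since $w=p_m'-p_{m-1}'$, we have $|q|\le|w|\le\frac25$, and \eqref{gap} shows that $q\in Q$.

Go from $x$ through $p_1',p_3',\dots,p_{m-1}'$. Add $sq=\pi w$, and then add the $d-m-1$ vectors $w_rb_r$, $r\notin J$, one at a time. This brings us to $p_m'$ through points of norm at most $\frac15+\frac25<1$. Continue through $p_{m-2}',\dots,p_2'$ to $y^*$. The number of steps is
$$
\frac m2+1+(d-m-1)+\frac m2=d,
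$$
which proves both assertions.
\end{proof}

\section{Covering theorem, general setup}

We now estimate the covering number that appears in Theorem \ref{reduction}. Throughout this section $d\ge2$, and $A,T\subset\R^d$ are convex bodies, scaled so that $\vol T=1$. We set $V=\vol(A+T)$.

We use three classical facts. The Rogers--Shephard inequality \cite{RS} gives $\vol(Y-Y)\le4^d\vol Y$ for every convex body $Y$. The Bourgain--Milman inequality \cite{BM} says that $\vol D\cdot\vol D^\circ\ge(Cd)^{-d}$ for every convex body $D=-D$, where $D^\circ$ is the polar body. Finally, Gaussian laws maximize entropy for a given covariance, so a probability density bounded by $M$ with covariance matrix $\Sigma$ satisfies
\begin{equation}\label{entropy}
\det\Sigma\ge(2\pi e)^{-d}M^{-2}.
\end{equation}

Let $\|v\|$ be $|v|$ times the $(d-1)$--dimensional volume of the projection of $T$ onto $v^\perp$. This is a norm, namely the support function of the projection body of $T$. We denote its unit ball by $D$. The covariogram $g(v)=\vol(T\cap(T+v))$ is even and continuous, and
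\begin{equation}\label{cov}
1-\|v\|\le g(v)\le e^{-\|v\|}.
\end{equation}
Indeed, $g(v)$ is the integral of $(\ell-|v|)_+$ over this projection, where $\ell$ is the length of the chord of $T$ parallel to $v$. This gives the lower bound, and shows that $t\mapsto g(tv)$ has right derivative $-\|v\|$ at $0$ (see \cite{Mat}). The upper bound follows because $g$ is log-concave by the Brunn--Minkowski inequality.

Set $P=A+\frac12D$. The first lemma is Gorodzha's energy argument \cite[Proposition 1]{Gor}, applied to this enlargement of $A$.

\begin{lemma}\label{energy}
There is a bounded measurable $f\ge0$ such that $\int f^2\le4V$ and $\int_{p-T}f\ge1$ for all $p\in P$.
\end{lemma}

\begin{proof}
By weak compactness, some probability measure $\nu$ on $P$ minimizes
$$
\mathcal E=\iint g(p-p')\,d\nu(p)\,d\nu(p')=\int(\nu*1_T)^2=\int(\nu*1_{-T})^2 .
$$
By \eqref{cov}, $\vol((p+T)\cap(A+T))\ge\frac12$ for $p\in P$. Hence $\int_{A+T}\nu*1_T\ge\frac12$, and the Cauchy--Schwarz inequality gives $\mathcal E\ge1/(4V)$. Varying $\nu$ towards the point mass at $p\in P$, we see that $\int g(p-p')\,d\nu(p')\ge\mathcal E$. The left side equals $\int_{p-T}\nu*1_{-T}$, so we may take $f=\mathcal E^{-1}\,\nu*1_{-T}$.
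\end{proof}

For $x\in A$ define
$$
s(x)=\max\{\|x-a\|:\ a\in A,\ 2x-a\in P\}.
$$
We will see that points with small $s(x)$ are few, while points with large $s(x)$ are easy to cover. The first statement is related to the counting of Macbeath regions in \cite{AFM}. Its proof uses the gradient of a logarithmic Laplace transform in the manner of Klartag \cite{Kl}.

\begin{lemma}\label{few}
Let $L\ge1$ and $0<\eta\le\frac14$. A subset of $\{x\in A:s(x)\le L\}$ whose points are at mutual $\|\cdot\|$--distances greater than $\eta$ has at most $(CL^2/\eta)^d$ elements.
\end{lemma}

\begin{proof}
Let $U$ be the union of the sets $x+\frac18\inter D$ over all $x\in A$ with $s(x)\le L$. By comparison of volumes, it suffices to show that $\vol U\le(CL^2)^d\vol D$.

Set $W=A+\frac14D$ and let $s(x)\le L$. If $x\pm w\in W$, write $x-w=a+v$ with $a\in A$ and $\|v\|\le\frac14$. Then $2x-a=x+w+v\in P$, whence $\|w\|\le L+\frac14\le2L$. Now let $\|y-x\|<\frac18$ and $y\pm w\in W$. Averaging with $2x-y\in W$ gives $x\pm w/2\in W$, so $\|w\|\le4L$. Thus for every $y\in U$
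$$
\tfrac18D\subset(W-y)\cap(y-W)\subset4LD .
$$
The polar body $Y_y=(W-y)^\circ$ therefore satisfies $Y_y\subset8D^\circ$ and
$$
Y_y-Y_y\supset\conv(Y_y\cup-Y_y)\supset(4L)^{-1}D^\circ .
$$
By the Rogers--Shephard inequality, $\vol Y_y\ge(16L)^{-d}\vol D^\circ$.

Let $h_W$ be the support function of $W$. For $y\in\inter W$ set
$$
\Phi(y)=\log\int_{\R^d}e^{\langle y,\theta\rangle-h_W(\theta)}\,d\theta=\log(d!\vol Y_y).
$$
The gradient and the Hessian of $\Phi$ at $y$ are the mean and the covariance of the density $e^{-h_{W-y}}/(d!\vol Y_y)$. In particular $\Phi$ is strictly convex and $\nabla\Phi$ is injective. The function $h_{W-y}$ is the gauge of $Y_y$ and has mean $d$ under this density. By Jensen's inequality, $\nabla\Phi(y)\in dY_y\subset8dD^\circ$ for $y\in U$. Using \eqref{entropy} we obtain
$$
(8d)^d\vol D^\circ\ge\int_U\det\nabla^2\Phi\ge\vol U\cdot(2\pi e)^{-d}\big(d!\,(16L)^{-d}\vol D^\circ\big)^2 .
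$$
The claim follows from $d!\ge(d/e)^d$ and the Bourgain--Milman inequality.
\end{proof}

For each $x\in A$ fix a point $a$ at which $s(x)$ is attained, and set $n=\lfloor s(x)\rfloor+1$. Let $t_0=0$ and $t_i=i/s(x)$ for $1\le i<n$, and define
\begin{equation}\label{omega}
p_i=x+t_i(x-a)\in P,\qquad\Omega_x=\bigcup_{i=0}^{n-1}(p_i-T).
\end{equation}
For $L\in\{1,2,4,\dots\}$ let $\mu_L$ be the measure with density $\min\{f^2,L^4\}$.

\begin{lemma}\label{level}
For every $x\in A$ there is a power of two $L=L(x)\ge n$ such that $\mu_L(\Omega_x)\ge L/24$.
\end{lemma}

\begin{proof}
The function $\psi=\frac1n\sum_i1_{p_i-T}$ satisfies $0\le\psi\le1_{\Omega_x}$ and $\int f\psi\ge1$. Since $\|p_i-p_j\|=|i-j|$, inequality \eqref{cov} gives $\int\psi^2\le3/n$. Let $L_0$ be the power of two in $[n,2n)$, and suppose that $\mu_L(\Omega_x)<L/24$ for $L=L_0,2L_0,4L_0,\dots$. Then
$$
\int_{\{f\le L_0^2\}}f\psi\le\Big(\frac3n\,\mu_{L_0}(\Omega_x)\Big)^{1/2}<\frac12,
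\qquad
\int_{\{L^2<f\le4L^2\}}f\psi\le4L^2\,\frac{\mu_L(\Omega_x)}{L^4}<\frac1{6L}.
$$
Summation gives $\int f\psi<\frac12+\frac13$, a contradiction.
\end{proof}

\begin{theorem}\label{covering}
For all convex bodies $A,T\subset\R^d$, $d\ge2$, we have
$$
N(2A,A+T)\le C\,d\,\frac{\vol(A+T)}{\vol T}.
$$
\end{theorem}

\begin{proof}
We keep the normalization $\vol T=1$. Let $Z$ be a Poisson point process with intensity $\lambda f^2$, where $\lambda>0$ will be chosen later. Attach to its points independent marks $\omega_z$, uniform in $[0,1]$.

For each power of two $L$ set $\eta=\eta_L=L^{-4}/600$. Let $\mathcal N_L$ be a maximal subset of $\{x\in A:L(x)=L\}$ with mutual $\|\cdot\|$--distances greater than $\eta$. Since $s(x)<L(x)$, Lemma \ref{few} gives $\#\mathcal N_L\le(CL^6)^d$. The sets $x_0+\eta_LD$, taken over all $L$ and all $x_0\in\mathcal N_L$, cover $A$.

Fix $x_0\in\mathcal N_L$, with the data $a,n,t_i,p_i$ of \eqref{omega}. For $z\in\Omega_{x_0}$ let $i$ be the least index with $z\in p_i-T$, and set
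$$
K_z=\{y\in\R^d:\ y+t_i(y-a)\in z+T\}.
$$
This set is convex. If $x\in A\cap K_z$, then
\begin{equation}\label{success}
2x=\big(x+t_i(x-a)\big)+\big(t_ia+(1-t_i)x\big)\in z+T+A .
\end{equation}

The points $z\in Z\cap\Omega_{x_0}$ with $\omega_zf(z)^2\le L^4$ form a Poisson process $Z_0$ with intensity $\lambda\mu_L$ on $\Omega_{x_0}$. For $y\in x_0+2\eta D$ let $M(y)$ and $M'(y)$ be the numbers of $z\in Z_0$ with $y\notin K_z$ and with $y\in K_z$, respectively. Call $y$ {\sl bad} if $M(y)\ge M'(y)$. We have
$$
\{z\in\Omega_{x_0}:y\notin K_z\}\subset\bigcup_{i=0}^{n-1}(p_i-T)\setminus\big(p_i+(1+t_i)(y-x_0)-T\big).
$$
By \eqref{cov} this set has volume at most $4n\eta$, so its $\mu_L$--measure $\alpha$ is at most $4L^5\eta=L/150$. The variables $M(y)$ and $M'(y)$ are independent and Poisson, with means $\lambda\alpha$ and $\lambda\beta$, where $\alpha+\beta\ge L/24$ by Lemma \ref{level}. Therefore
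$$
\mathbb P(y\text{ is bad})\le\mathbb E\,2^{M(y)-M'(y)}=e^{\lambda(\alpha-\beta/2)}\le e^{-\lambda L/100}.
$$
Say that $x_0$ {\sl fails} if the bad points of $x_0+2\eta D$ have volume at least $\frac12\vol(\eta D)$. By Fubini's theorem and Markov's inequality, this has probability at most $2^{d+1}e^{-\lambda L/100}$.

Suppose that some $x\in x_0+\eta D$ lies in no $K_z$ with $z\in Z_0$, and let $v\in\eta D$. By convexity each of these sets $K_z$ misses $x+v$ or $x-v$. Thus $M(x+v)+M(x-v)\ge\#Z_0$, and one of the two points is bad. Since $v$ is arbitrary, $x_0$ fails. Consequently, if no $x_0$ fails, then \eqref{success} gives $2A\subset Z+T+A$.

The probability that some $x_0$ fails is at most
$$
\sum_{L=1,2,4,\dots}(CL^6)^d\,2^{d+1}e^{-\lambda L/100}.
$$
This is less than $\frac12$ if $\lambda$ is a sufficiently large absolute multiple of $d$. By Lemma \ref{energy}, $\mathbb P(\#Z>8\lambda V)\le\frac12$. So some realization of $Z$ gives a covering by at most $8\lambda V$ translates.
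\end{proof}

\section{The number of steps and the number of directions}

We can now prove the main theorem.

\begin{theorem}\label{main}
Every convex body $X\subset\R^d$ is totally $d$--accessible with respect to some $\{e_1,\dots,e_l\}$ with $l\le C\,d\,2^d$, where $C$ is an absolute constant. In particular, $X$ is $d$--accessible with respect to these vectors, and any interior point may serve as $x_*$.
\end{theorem}

\begin{proof}
The case $d=1$ is trivial, and $d=2$ follows from Lemma \ref{small}. For $d\ge3$ apply Theorem \ref{covering} with $A=X$ and $T=(1-2/d)X$. It gives
$$
N\big(X,(1-1/d)X\big)\le C\,d\,2^d\Big(1+\frac1{d-2}\Big)^d\le8C\,d\,2^d .
$$
Now use Theorem \ref{reduction}(ii) with $\gamma=1$, noting that $\exp(C_1d^{2/3}\log^2d)=O(2^d)$.
\end{proof}

For completeness we record the lower bounds. The second is the standard example for the X-ray conjecture of Bezdek and Zamfirescu \cite{BZ}.

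\begin{proposition}\label{lower}
No convex body in $\R^d$ is $(d-1)$--accessible with respect to a finite set. If $d\ge2$, $\Delta$ is a triangle and $X=\Delta\times[0,1]^{d-2}$ is $k$--accessible with respect to $l$ vectors for some $k$, then $l\ge3\cdot2^{d-2}$.
\end{proposition}

\begin{proof}
The points joined to $x_*$ in $d-1$ steps lie in finitely many hyperplanes, which proves the first assertion.

For the second, suppose that one vector $e$ serves for the first move from two distinct vertices $v,v'$ of $X$, so that $v+te$ and $v'+t'e$ are interior points. Some nonzero linear functional attains its maximum over $X$ at $v$ and its minimum at $v'$, whence $tt'<0$. But $v$ and $v'$ also lie in a common facet, the product of a side of $\Delta$ with the cube, whence $tt'>0$. So each of the $3\cdot2^{d-2}$ vertices needs its own vector.
\end{proof}

\section{Applications to polytopes and quantum states}

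For particular bodies, Theorem \ref{reduction} with $\gamma=2$ gives much less than $2^d$.

\subsection{Polytopes, stochastic and bistochastic matrices}
Let $X\subset\R^d$, $d\ge2$, be a $d$--dimensional polytope with $q$ vertices, and let $\eps=d^{-2}$. By Carath\'eodory's theorem, each $x\in X$ is a convex combination in which some vertex $v$ has weight at least $1/(d+1)\ge\eps$. Then $x\in\eps v+(1-\eps)X$. Hence $X$ is totally $d$--accessible with respect to at most
$$
4q+\exp(Cd^{2/3}\log^2d)
$$
vectors. The stochastic and the bistochastic matrices of order $n\ge3$ form polytopes of dimensions $n(n-1)$ and $(n-1)^2$, with $n^n$ and $n!$ vertices. In both cases $\log q=O(\sqrt d\log d)$, so $\exp(Cd^{2/3}\log^2d)$ vectors suffice.

\subsection{Quantum states}
Let $X$ be the set of density matrices of order $n\ge2$, so that $d=n^2-1$. Choose a $\frac1{2n}$--net of the rank one orthogonal projections in the operator norm, with at most $(Cn)^{2n}$ elements. Every $\rho\in X$ has an eigenvalue at least $1/n$. Hence, for some $\Pi$ in the net,
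$$
\rho\ge z_\Pi:=\frac1n\Big(\Pi-\frac1{2n}\mathbb I\Big),\qquad\operatorname{Tr}z_\Pi=\frac1{2n}.
$$
This means that $\rho\in z_\Pi+(1-\frac1{2n})X$. As $\frac1{2n}\ge d^{-2}$, the set of quantum states is also totally $d$--accessible with respect to at most $\exp(Cd^{2/3}\log^2d)$ vectors.

\section{Concluding Remarks}

Let $l_d$ be the least integer such that every convex body in $\R^d$ is totally $d$--accessible with respect to at most $l_d$ vectors. We have shown that
$$
3\cdot2^{d-2}\le l_d\le C\,d\,2^d\qquad\text{for }d\ge2 .
$$
We do not know whether the factor $d$ can be removed. By Theorem \ref{reduction} it would be enough to prove $N(X,(1-d^{-\gamma})X)=O(2^d)$ for all convex bodies and one fixed $\gamma$, which is a quantitative form of Hadwiger's conjecture up to a constant factor. We also do not know whether the subexponential bound in Theorem \ref{reduction}(i) can be replaced by a polynomial one.

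\end{document}
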